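# An interior-point method for sums of Euclidean norms: an iteration bound free of the dimension and polylogarithmic in the number of cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the second-order cone optimization (SOCO) problem of minimizing a sum of $N$ norms $\sum_j\|C_jY-B_j\|_F$ over $k$ unknown vectors in $\mathbb R^d$, the rows of $Y$. We use a kernel function to define a new proximity function, which compares the weight of each cone with a leverage score from which the contribution of the dimension has been subtracted. In real arithmetic, the resulting interior-point method (IPM) reaches relative accuracy $\epsilon$ in $O(\sqrt k\,\log^6(4Nk)\log(4Nk/\epsilon))$ iterations, for every $d$. Each iteration inverts a constant number of normal matrices. The classical bound for this problem is $O(\sqrt N\log(N/\epsilon))$.

## 1. INTRODUCTION

The complexity of an IPM for SOCO is usually measured by the number $N$ of cones. Small-update methods need $O(\sqrt N\log\frac N\epsilon)$ iterations [10]. For large updates, Peng et al. [11] obtained $O(\sqrt N\log N\log\frac N\epsilon)$. Following the scheme of Bai et al. [2], Choi and Lee [5] built a proximity function from an exponential kernel and obtained $O(q\sqrt N(\log N)^{(q+1)/q}\log\frac N\epsilon)$ for $q\ge1$. These bounds do not involve the dimensions of the cones, but all contain $\sqrt N$. We ask whether a proximity function can remove this factor without bringing the dimensions back.

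A standard class of SOCO problems with many cones is

$$\min_{Y\in\mathbb R^{k\times d}}\ \sum_{j=1}^N\|C_jY-B_j\|_F .\tag{1.1}$$

It includes multifacility location, Steiner networks of given topology and robust regression with $d$ responses. With $d=1$ it is the general sum-of-norms problem [1, 15], for which Xue and Ye [15] proved a $\sqrt N$ bound.

The factor $\sqrt N$ has been removed in two extreme cases. For $d=1$ and row vectors $C_j$, (1.1) is a linear problem, and Lee and Sidford [8] need $\tilde O(\sqrt k\log\frac1\epsilon)$ iterations. For $k=1$, (1.1) is the geometric median problem, which Cohen et al. [6] solve with polylogarithmically many long steps. For the general problem, block Lewis weights give $\tilde O(\sqrt{kd}/\epsilon)$ iterations [9]. Song and Zhang [13] recently extended the Lee–Sidford barrier to semidefinite optimization. Bounds of the Lee–Sidford type count scalar unknowns, however, and (1.1) has $kd$ of them.

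In this paper we show that (1.1) can be solved to relative accuracy $\epsilon$ in

$$O\Big(\sqrt k\,\log^6(4Nk)\,\log\frac{4Nk}{\epsilon}\Big)$$

iterations. Thus an unknown vector costs no more iterations than an unknown scalar. Up to logarithmic factors, this contains the iteration bounds of both extreme cases. We know of no earlier high-accuracy bound for general $k$ that avoids a power of both $N$ and $d$. The result covers sums of norms and, by duality, linear optimization over products of balls. It does not cover arbitrary SOCO problems. The method takes short steps, and its constants are not meant for practice.

Several tools are borrowed. Leverage scores as weights, a mixed norm, and steepest descent on a hyperbolic cosine come from [8, 4, 3]. The elimination of the epigraph variables comes from [6], as does the observation that for $k=1$ the Hessian is well conditioned outside one direction. Three ingredients make the general case work.

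1. The leverage scores of the cones sum to $kd$. We subtract their isotropic part. The resulting scores sum to $\tilde O(k)$ and still control every cone (Lemma 2.2).
2. After the subtraction, the scores are only approximately nonexpansive functions of the scaling (Lemma 2.3). We split the weight of each cone as $2w_{j1}+w_{j2}$, which makes the scaling a nonexpansive function of the weights in the same norm (Lemma 2.1).
3. Damping the scaling towards its value in an earlier outer iteration turns the composition into a contraction (Proposition 3.2).

Now we state the problem in the generality that we need. Let $\mathcal K^j=\{(t,r)\in\mathbb R\times\mathbb R^{n_j}:t\ge\|r\|\}$, and let $A_j\in\mathbb R^{n_j\times m}$ satisfy $\sum_jA_j^TA_j\succ0$. Consider

$$\text{(P)}\qquad\text{Minimize }\sum_jt_j\quad\text{subject to }(t_j,\,A_jy-b_j)\in\mathcal K^j,\ \ j=1,\dots,N,$$

and its dual

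$$\text{(D)}\qquad\text{Maximize }-\sum_jb_j^Tz_j\quad\text{subject to }\sum_jA_j^Tz_j=0,\ \ (1,-z_j)\in\mathcal K^j .$$

Put $f(y)=\sum_j\|A_jy-b_j\|$ and $f^*=\min f$.

**Definition 1.1.** Let $\kappa\ge1$. Positive semidefinite $k\times k$ matrices $Q_1,\dots,Q_N$ with positive definite sum form a *$(\kappa,k)$-model* of (P) if, for all $c\in\mathbb R^N_{++}$ and all $j$,

$$A_j^TA_j\preceq\kappa\,\operatorname{tr}\Big(Q_j\big(\textstyle\sum_lc_lQ_l\big)^{-1}\Big)\sum_lc_lA_l^TA_l .$$

**Lemma 1.2.**

(i) If $Q_j\succeq 0$ and $Q_j\otimes I_d\preceq A_j^TA_j\preceq\kappa\,Q_j\otimes I_d$ for all $j$, then the $Q_j$ form a $(\kappa,k)$-model.

(ii) Every problem has a $(1,N)$-model.

(iii) If a problem has a $(\kappa,k)$-model and one arbitrary term is added to $f$, the new problem has a $(\kappa,k+1)$-model.

*Proof.* For (i), use $Q_j\preceq\operatorname{tr}(Q_jQ^{-1})\,Q$ with $Q=\sum_lc_lQ_l$. For (ii), take the coordinate projections of $\mathbb R^N$. For (iii), take $Q_j\oplus0$ for the old terms and $0\oplus1$ for the new one. □

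Problem (1.1) has $A_j=C_j\otimes I_d$ and the $(1,k)$-model $Q_j=C_j^TC_j$, once redundant unknowns are removed. From now on a $(\kappa,k)$-model is given. Arithmetic is exact, and square roots, exponentials and logarithms have unit cost.

## 2. PROXIMITY FUNCTION AND SEARCH DIRECTION

Let $C$ be a sufficiently large absolute constant. Until Section 3.5, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute and **do not depend on $C$**. Set

$$\Lambda=\ln(4N\kappa k),\qquad\eta=\frac1{C\Lambda},\qquad\Gamma=\frac{C^2}{\eta^2},\qquad\nu=2\Gamma\kappa k,\qquad q=\frac C{\eta^2},$$

$$\alpha=\frac{\eta^3}{C^3},\qquad\xi=C\eta\alpha^2,\qquad\tau=\tfrac12e^{1/(2\eta)},\qquad T=\Big\lceil\frac{C^2\sqrt\nu}{\eta^2\alpha}\Big\rceil .$$

For large $C$, the number $\tau=\frac12(4N\kappa k)^{C/2}$ exceeds any fixed polynomial in $C$, $N$ and $\kappa k$.

Let $\mathcal I=\{1,\dots,N\}\times\{1,2\}$. For $i=(j,1)$ or $i=(j,2)$ we write $A_i=A_j$ and $Q_i=Q_j$. Products, quotients and functions of vectors in $\mathbb R^{\mathcal I}$ are taken entrywise. We write $\|x\|_D^2=x^TDx$, and an unmarked matrix norm is the operator norm.

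A *state* is a tuple $(y,w,a,\mu)$ with $y\in\mathbb R^m$, $w\in\mathbb R^{\mathcal I}_{++}$, $a\in\mathbb R^{\mathcal I}$ and $\mu>0$. It determines

$$u_j=2w_{j1}+w_{j2},\qquad r_j=A_jy-b_j,\qquad t_j=u_j+\sqrt{u_j^2+\|r_j\|^2},$$

$$z_j=\frac{r_j}{t_j},\qquad s_j=\frac{1-\|z_j\|^2}2\in(0,\tfrac12],\qquad g=\sum_jA_j^Tz_j .$$

We have $t_j^2-2u_jt_j=\|r_j\|^2$, that is, $t_js_j=u_j$. Hence the Jordan product of $(t_j,r_j)$ and $(1,-z_j)$ is $(2u_j,0)$. When $g=0$, these vectors form a weighted center of (P) and (D).

For the barrier $F(z)=-\ln(1-\|z\|^2)$ we have $r_j=u_j\nabla F(z_j)$. Define

$$D_j=\big(u_j\nabla^2F(z_j)\big)^{-1}=\frac1{t_j}\Big(I-\frac{z_jz_j^T}{1-s_j}\Big),\qquad G=\sum_jA_j^TD_jA_j .$$

The matrix $t_jD_j$ has eigenvalue $s_j/(1-s_j)$ along $z_j$ and eigenvalue $1$ on $z_j^\perp$. Therefore

$$s_jI\preceq t_jD_j,\qquad\tfrac12(I-z_jz_j^T)\preceq t_jD_j\preceq I-z_jz_j^T,\qquad\|r_j\|_{D_j}^2\le u_j .\tag{2.1}$$

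Since an orthogonal projection does not increase norms, any vectors $\zeta_j$ satisfy

$$\Big\|\sum_jA_j^T\zeta_j\Big\|_{G^{-1}}^2\le\sum_j\|\zeta_j\|_{D_j^{-1}}^2 .\tag{2.2}$$

A dot denotes the derivative along a smooth curve of states. Put

$$\delta=\frac{\dot w}w,\qquad\phi_j=\frac{w_{j2}}{u_j},\qquad\bar\delta_j=\frac{\dot u_j}{u_j}=(1-\phi_j)\delta_{j1}+\phi_j\delta_{j2},\qquad h_j=\frac{\dot t_j}{t_j}.$$

Differentiating $r_j=u_j\nabla F(z_j)$ and $t_j^2-2u_jt_j=\|r_j\|^2$ gives

$$\dot z_j=D_j(A_j\dot y-\bar\delta_jr_j),\qquad h_j=\frac{s_j\bar\delta_j+z_j^TA_j\dot y/t_j}{1-s_j}.\tag{2.3}$$

In particular,

$$\|\dot z_j\|_{D_j^{-1}}\le\|A_j\dot y\|_{D_j}+\sqrt{u_j}\,|\bar\delta_j|,\qquad\dot g=G\dot y-\sum_j\bar\delta_jA_j^TD_jr_j .\tag{2.4}$$

We attach two scaling factors to each cone and define a weighted norm:

$$c_{j1}=\frac{\Gamma w_{j1}}{t_j^2},\qquad c_{j2}=\frac1{t_j},\qquad\|x\|_w^2=\frac1\mu\sum_{i\in\mathcal I}w_ix_i^2 .$$

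The last inequality of the next lemma holds with constant exactly one. This is the reason for the coefficient $2$ in $u_j$.

**Lemma 2.1.** Let $\gamma=\|\dot g\|_{G^{-1}}/\sqrt\mu$ and $\rho=\|\delta\|_w+\sqrt2\gamma$. Then

$$\|\dot y\|_G^2\le2\mu\rho^2,\qquad\sum_j\|\dot z_j\|^2_{D_j^{-1}}\le8\mu\rho^2,\qquad\|\dot c/c\|_w\le\rho .$$

*Proof.* By convexity, $\sum_ju_j\bar\delta_j^2\le2\mu\|\delta\|_w^2$. So (2.1), (2.2) and (2.4) give $\|\dot y\|_G\le\sqrt\mu(\gamma+\sqrt2\|\delta\|_w)$, and the first two inequalities follow.

Next, $A_j\dot y=\dot t_jz_j+t_j\dot z_j$ and $\dot s_j=-z_j^T\dot z_j$. Hence

$$\sum_ju_jh_j(\bar\delta_j-h_j)=\sum_j\dot t_j\dot s_j=\sum_jt_j\|\dot z_j\|^2-\dot y^T\dot g\ge-\dot y^T\dot g .$$

The entries of $\dot c/c$ are $\delta_{j1}-2h_j$ and $-h_j$. Expanding the squares, we find

$$\mu\big(\|\delta\|_w^2-\|\dot c/c\|_w^2\big)=2\sum_ju_jh_j(\bar\delta_j-h_j)+\sum_jw_{j2}(\delta_{j2}-h_j)^2 .$$

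Thus $\|\dot c/c\|_w^2\le\|\delta\|_w^2+2\gamma(\gamma+\sqrt2\|\delta\|_w)=\rho^2$. □

Now we define the scores. They use the damped scaling $\hat c=c^{1-\eta}e^a$. Let

$$W_{j1}=\sqrt{\hat c_{j1}}\,A_j,\qquad W_{j2}=\sqrt{\hat c_{j2}}\,(I-z_jz_j^T)^{1/2}A_j,\qquad H_i=W_i^TW_i,\qquad\hat Q_i=\hat c_iQ_i,$$

$$H=\sum_iH_i,\qquad M=\sum_i\hat c_iA_i^TA_i,\qquad\hat Q=\sum_i\hat Q_i .$$

Then $M=H+PP^T$, where $P$ has the columns $p_j=\sqrt{\hat c_{j2}}\,A_j^Tz_j$. Two applications of the resolvent identity give

$$Z:=H^{-1}-M^{-1}=M^{-1}PP^TM^{-1}+M^{-1}PP^TH^{-1}PP^TM^{-1}\succeq0 .\tag{2.5}$$

Put $\chi=4/(\Gamma-2)$, $\pi_{j1}=1/N$ and $\pi_{j2}=\chi/N$. The *score* of $i\in\mathcal I$ is

$$\sigma_i=\beta_i+\Gamma\ell_i+\pi_i,\qquad\text{where}\quad\beta_i=\operatorname{tr}(H_iZ),\quad\ell_i=\kappa\operatorname{tr}(\hat Q_i\hat Q^{-1}).$$

We write $\|x\|_\sigma^2=\sum_i\sigma_ix_i^2$.

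**Lemma 2.2.** We have $H_i\preceq\sigma_iH$ and $\|p_j\|^2_{M^{-1}}\le\ell_{j2}\|z_j\|^2$. Moreover,

$$\sum_i\beta_i=\operatorname{tr}(I-M^{-1}H)\le\kappa k\max_j\|z_j\|^2,\qquad\sum_i\sigma_i\le\nu .$$

*Proof.* Definition 1.1 gives $H_i\preceq\hat c_iA_i^TA_i\preceq\ell_iM$. This proves the bound on $p_j$. It also gives

$$\|W_iH^{-1}W_i^T\|\le\operatorname{tr}(W_iZW_i^T)+\|W_iM^{-1}W_i^T\|\le\beta_i+\ell_i\le\sigma_i .$$

Finally, $\sum_i\beta_i=\operatorname{tr}(HZ)=\sum_j\|p_j\|^2_{M^{-1}}$, $\ \sum_i\ell_i=\kappa k$ and $\sum_i\pi_i\le2$. □

**Lemma 2.3.** Let $\lambda$ be the derivative of $\ln\hat c$. Put $e_{j1}=0$ and

$$e_{j2}=\sqrt{\hat c_{j2}}\;\|A_jH^{-1/2}\|\;\|(I-z_jz_j^T)^{-1/2}\dot z_j\| .$$

Then

$$\|\dot\sigma/\sigma\|_\sigma\le(1+\Gamma^{-1/2})\|\lambda\|_\sigma+8\|e\|,\tag{2.6}$$

$$|\dot\sigma_i/\sigma_i|\le|\lambda_i|+2e_i/\sqrt{\sigma_i}+4\|\lambda\|_\sigma+6\|e\| .\tag{2.7}$$

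*Proof.* Put $E_{j1}=0$ and $E_{j2}=-(I-z_jz_j^T)^{-1/2}\dot z_j\,p_j^T$. Then

$$\dot H_i=\lambda_iH_i+W_i^TE_i+E_i^TW_i,\qquad\|E_iH^{-1/2}\|_F\le e_i .$$

Stack the $W_i$ into $W$ and the $E_i$ into $E$. Write $H_\lambda=\sum_i\lambda_iH_i$, $\hat Q_\lambda=\sum_i\lambda_i\hat Q_i$ and $J=W^TE+E^TW$, so that $\dot H=H_\lambda+J$. The matrix $WH^{-1/2}$ has orthonormal columns. Consequently

$$H_\lambda H^{-1}H_\lambda\preceq\sum_i\lambda_i^2H_i,\qquad\|H^{-1/2}JH^{-1/2}\|_F\le2\|e\| .\tag{2.8}$$

The first inequality also holds for the matrices $\hat Q_i$, and gives

$$\kappa\|\hat Q^{-1/2}\hat Q_\lambda\hat Q^{-1/2}\|_F^2\le\sum_i\ell_i\lambda_i^2 .\tag{2.9}$$

Let $S=H^{-1}+M^{-1}\preceq2H^{-1}$. Since $\dot M=\dot H+\dot PP^T+P\dot P^T$,

$$\dot Z=-\tfrac12(Z\dot HS+S\dot HZ)+M^{-1}(\dot PP^T+P\dot P^T)M^{-1}.$$

It follows that

$$\dot\sigma_i=\big((\Sigma_0-\mathcal B)\lambda\big)_i+2\operatorname{tr}(W_iZE_i^T)-\operatorname{tr}(H_iZJS)+2\operatorname{tr}(H_iM^{-1}P\dot P^TM^{-1}),\tag{2.10}$$

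where $\Sigma_0=\operatorname{diag}(\sigma-\pi)$ and $\mathcal B$ is the symmetric matrix

$$\mathcal B_{il}=\operatorname{tr}(H_iZH_lS)+\Gamma\kappa\operatorname{tr}(\hat Q_i\hat Q^{-1}\hat Q_l\hat Q^{-1}).$$

One estimate will be used three times. For an $m\times m$ matrix $X$, let $\vartheta_i(X)=\operatorname{tr}(H_iZ^{1/2}XH^{-1/2})$. By Cauchy–Schwarz, $|\vartheta_i(X)|\le\sqrt{\beta_i}\,\|XH^{-1/2}W_i^T\|_F$. With Lemma 2.2 this yields

$$|\vartheta_i(X)|\le\sigma_i\|X\|_F,\qquad\sum_i\vartheta_i(X)^2/\sigma_i\le\|X\|_F^2 .\tag{2.11}$$

*First term of (2.10).* By (2.8) and (2.9),

$$0\le\lambda^T\mathcal B\lambda\le\sum_i(2\beta_i+\Gamma\ell_i)\lambda_i^2 ,$$

and this holds for every vector $\lambda$. Hence $-\operatorname{diag}\sigma\preceq\Sigma_0-\mathcal B\preceq\operatorname{diag}\sigma$. So the term contributes at most $\|\lambda\|_\sigma$ to (2.6).

For (2.7), note that $\operatorname{tr}(H_iZH_\lambda S)=\vartheta_i(X)$ with $X=Z^{1/2}H_\lambda SH^{1/2}$, and $\|X\|_F\le2\|\lambda\|_\sigma$ by (2.8). By (2.9), the other part of $(\mathcal B\lambda)_i$ has absolute value at most $\Gamma\ell_i\|\lambda\|_\sigma$. So the contribution to (2.7) is at most $|\lambda_i|+3\|\lambda\|_\sigma$.

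*Second term.* Since $Z\preceq H^{-1}$, its absolute value is at most $2\sqrt{\beta_i}\,e_i$.

*Third term.* It equals $-\vartheta_i(X)$ with $X=Z^{1/2}JSH^{1/2}$, and $\|X\|_F\le4\|e\|$ by (2.8).

*Fourth term.* By (2.5), $M^{-1}P=Z^{1/2}V$ for some $V$ with $\|V\|\le1$. So the term equals $\vartheta_i(X)$ with $X=2V\dot P^TM^{-1}H^{1/2}$. We have $\dot p_j=\frac12\lambda_{j2}p_j+\sqrt{\hat c_{j2}}A_j^T\dot z_j$. Lemma 2.2 and $\ell_i\le\sigma_i/\Gamma$ therefore give

$$\|X\|_F\le2\|M^{-1/2}\dot P\|_F\le\Gamma^{-1/2}\|\lambda\|_\sigma+2\|e\| .$$

Apply (2.11) to the last two terms and add the four contributions. □

Our kernel function is $\psi(t)=\frac12(t^q+t^{-q})$, and our proximity function is

$$\Psi=\sum_{i\in\mathcal I}\psi\Big(\frac{w_i}{\mu\sigma_i}\Big)=\sum_{i\in\mathcal I}\cosh(qv_i),\qquad v=\ln\frac w{\mu\sigma}.$$

The choice of $q$ and $\tau$ ensures that

$$\Psi\le\tau\quad\Longrightarrow\quad\|v\|_\infty\le\eta/(2C).\tag{2.12}$$

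Steps are measured in the mixed norm

$$\|x\|_\circ=\max\Big\{\max_j|x_{j1}|,\ \ \frac1C\max_j|x_{j2}|,\ \ \frac C\eta\|x\|_w\Big\}.$$

Given $\tilde v$ with $\|\tilde v-v\|_\infty\le\alpha$, the search direction $(\delta^0,\Delta y)$ is defined by

$$\delta^0\in\operatorname*{argmin}_{\|x\|_\circ\le\alpha}\ \sum_i\sinh(q\tilde v_i)\,x_i,\qquad G\,\Delta y=-g+\sum_j\bar\delta^0_jA_j^TD_jr_j,\tag{2.13}$$

where $\bar\delta_j^0=(1-\phi_j)\delta^0_{j1}+\phi_j\delta^0_{j2}$. The first problem minimizes a linear function over the intersection of a box and a diagonal ellipsoid, and is solved by sorting. In the second, we allow an error of $G$-norm at most $\sqrt\mu\,\xi/C$.

## 3. THE ALGORITHM AND ITS COMPLEXITY

An outer iteration halves $\mu$ in $T$ inner iterations. Meanwhile it moves $a$ to the value that $\eta\ln c$ had at its start. Let $y^0$ minimize $\sum_j\|A_jy-b_j\|^2$. Then $f(y^0)\le\sqrt Nf^*$. If $f(y^0)=0$ we are done, so assume $f(y^0)>0$.

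> **Algorithm for (P) and (D)**
>
> **Inputs:** an accuracy $\epsilon\in(0,1)$; the starting state of Lemma 3.5.
>
> **while** $9\nu\mu>\epsilon f(y^0)/\sqrt N$ **do**
>
> $\quad\Delta a:=(\eta\ln c-a)/T$;
>
> $\quad$**repeat** $T$ times
>
> $\qquad$compute $\tilde v$ and solve (2.13);
>
> $\qquad y:=y+\Delta y$; $\ w:=w(1+\delta^0)$; $\ a:=a+\Delta a$; $\ \mu:=2^{-1/T}\mu$;
>
> $\quad$**end**
>
> **end**

We call a state *regular* if $\|v\|_\infty\le\eta/C$ and $\|a-\eta\ln c\|_\infty\le1$. In a regular state, $\hat c_i=\Theta(c_i)$, $\ w_i=(1+O(\eta/C))\mu\sigma_i$, and

$$u_j\ge\mu/N,\qquad\sum_ju_j\le3\nu\mu .\tag{3.1}$$

A regular state is *centered* if also $\Psi\le\tau$ and $\|g\|_{G^{-1}}\le\xi\sqrt\mu$.

### 3.1. Bound on the change of the scores

**Lemma 3.1.** In a regular state, the following hold for all $j$ and all $x\in\mathbb R^m$.

(i) $\|A_jH^{-1/2}\|^2=O\big(t_j^2/(\Gamma\mu)\big)$.

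(ii) $\|A_jx\|^2=O(t_j^2/\mu)\|x\|_G^2$ and $\|A_jx\|_{D_j}^2=O(\Gamma\sigma_{j2})\|x\|_G^2$.

(iii) $\phi_j=\Omega(1/\Gamma)$ and $s_j\phi_j=O(1/\Gamma)$.

*Proof.* (i) Lemma 2.2 bounds the left side by $\sigma_{j1}/\hat c_{j1}$.

(ii) Since $c_{j1}\le\Gamma s_j/t_j$, (2.1) gives $H\preceq O(\Gamma)G$. The first bound now follows from (i). The second follows from $A_j^TD_jA_j\preceq O(1)H_{j2}\preceq O(\sigma_{j2})H$.

(iii) Put $R_j=\hat c_{j2}/\hat c_{j1}$. Then $2s_jR_jH_{j1}\preceq H_{j2}\preceq R_jH_{j1}$ and $\ell_{j2}=R_j\ell_{j1}$. So

$$2s_jR_j(\sigma_{j1}-\pi_{j1})\le\sigma_{j2}-\pi_{j2}\le R_j\sigma_{j1}.$$

Here $s_jR_j=\Theta(u_j/(\Gamma w_{j1}))$ and $\pi_{j2}=\Theta(\pi_{j1}/\Gamma)$. The left inequality gives $\sigma_{j2}=\Omega(\sigma_{j1}/\Gamma)$. The right one, with (3.1), gives $s_j\sigma_{j2}=O(u_j/(\Gamma\mu))$. These are the two claims. □

**Proposition 3.2.** Along any smooth curve, at a regular state,

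$$\|\dot\sigma/\sigma\|_\circ\le\Big(1-\frac\eta2\Big)\|\delta\|_\circ+O\Big(\frac C\eta\Big)\big(\gamma+\sqrt\nu\,\|\dot a\|_\infty\big).$$

*Proof.* Put $n=\|\delta\|_\circ$ and $b=\sqrt\nu\|\dot a\|_\infty$. Then

$$|\delta_{j1}|\le n,\qquad|\delta_{j2}|\le Cn,\qquad\rho\le\eta n/C+\sqrt2\gamma .$$

Recall that $\Gamma^{-1/2}=\eta/C$. Since $\lambda=(1-\eta)\dot c/c+\dot a$, Lemma 2.1 gives

$$\|\lambda\|_\sigma\le\big(1-\eta+O(\eta/C)\big)\rho+b .$$

By (2.1) and Lemma 3.1(i), $e_{j2}^2=O(1/(\Gamma\mu))\,\|\dot z_j\|^2_{D_j^{-1}}$. Hence $\|e\|=O(\eta\rho/C)$ by Lemma 2.1, and (2.6) becomes

$$\|\dot\sigma/\sigma\|_w\le\big(1-\eta+O(\eta/C)\big)\rho+O(b).\tag{3.2}$$

We turn to the individual entries. By (2.3) and Lemma 3.1(ii), (iii),

$$h_j=\frac{s_j(1-\phi_j)}{1-s_j}\,\delta_{j1}+O\big(|\delta_{j2}|/\Gamma+\rho\big).$$

The coefficient of $\delta_{j1}$ lies in $[0,1]$. So both $|\delta_{j1}-2h_j|$ and $|h_j|$ are at most $(1+O(\eta/C))n+O(\gamma)$. Also, by (2.4) and Lemma 3.1(ii), (iii),

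$$\frac{e_{j2}}{\sqrt{\sigma_{j2}}}=O\Big(\rho+\frac{|\delta_{j1}|+\phi_j|\delta_{j2}|}{\sqrt{\Gamma\phi_j}}\Big)=O(n+\gamma).$$

Therefore (2.7) gives

$$|\dot\sigma_{j1}/\sigma_{j1}|\le\big(1-\eta+O(\eta/C)\big)n+O(\gamma+b),\qquad|\dot\sigma_{j2}/\sigma_{j2}|=O(n+\gamma+b).\tag{3.3}$$

Multiply (3.2) by $C/\eta$ and divide the second bound in (3.3) by $C$. For large $C$, all three parts of the mixed norm satisfy the claim. □

### 3.2. The proximity function during an inner iteration

**Theorem 3.3.** Suppose that the state is centered, $\|a-\eta\ln c\|_\infty\le\frac12$ and $\|\Delta a\|_\infty\le1/T$. Then the state after one inner iteration is centered.

*Proof.* Follow the curve

$$\big(y+\theta\Delta y,\ \ w(1+\theta\delta^0),\ \ a+\theta\Delta a,\ \ 2^{-\theta/T}\mu\big),\qquad0\le\theta\le1 .$$

Along it, $\delta=\delta^0/(1+\theta\delta^0)$. The norms $\|\cdot\|_w$ and $\|\cdot\|_\circ$ change by a factor $1+O(C\alpha)$, and below they are taken at $\theta=0$. Let $[0,\theta_0]\subseteq[0,1]$ be the largest interval on which the state is regular and $\frac12G(0)\preceq G(\theta)\preceq2G(0)$. We first work on this interval.

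*Step 1: the residual $g$.* By (2.1), (2.2) and (2.13), $\|\Delta y\|_G=O(\sqrt\mu\,\eta\alpha/C)$. Let $|\cdot|_j$ be the norm defined by $\nabla^2F(z_j)=D_j^{-1}/u_j$. From (2.4) and Lemma 3.1(ii),

$$|\bar\delta_j|+|\dot z_j|_j=O(C\alpha),\qquad\sum_ju_j|\dot z_j|_j^2=O(\mu\eta^2\alpha^2/C^2).$$

The barrier $F$ is self-concordant [10], that is, $|\nabla^3F(z_j)[x_1,x_2,x_3]|\le2|x_1|_j|x_2|_j|x_3|_j$. So each $D_j$, and hence $G$, changes by a factor $1+O(C\alpha)$ in the semidefinite order.

Both $r_j$ and $u_j$ are affine in $\theta$. Differentiating $r_j=u_j\nabla F(z_j)$ twice gives

$$|\ddot z_j|_j\le2\big(|\bar\delta_j|+|\dot z_j|_j\big)|\dot z_j|_j .$$

Thus (2.2) yields $\|\ddot g\|_{G^{-1}}=O(\sqrt\mu\,\eta\alpha^2)=O(\sqrt\mu\,\xi/C)$. By (2.4) and (2.13), $\|\dot g(0)+g(0)\|_{G^{-1}}$ satisfies the same bound. Hence

$$\gamma=O(\xi),\qquad\|g(\theta)-(1-\theta)g(0)\|_{G^{-1}}=O(\sqrt\mu\,\xi/C).\tag{3.4}$$

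*Step 2: the vector $v$.* We have $\dot v=\delta-\dot\sigma/\sigma+(\ln2/T)\mathbf 1$, where $\|\delta-\delta^0\|_\circ=O(C\alpha^2)$ and $\|\mathbf 1\|_\circ=O(C\sqrt\nu/\eta)$. Proposition 3.2 gives

$$\|\dot v-\delta^0\|_\circ\le\Big(1-\frac\eta2\Big)\alpha+O\Big(C\alpha^2+\frac{C\xi}\eta+\frac{C\sqrt\nu}{\eta T}\Big)\le\Big(1-\frac\eta3\Big)\alpha,\tag{3.5}$$

because each error term is $O(\eta\alpha/C)$.

In particular $\|\dot v\|_\infty\le2C\alpha$, so $\|v\|_\infty<\eta/C$ by (2.12). By (2.3) and Lemma 3.1(ii), $\|\dot c/c\|_\infty=O(C\alpha)$, so $\|a-\eta\ln c\|_\infty<1$. All inequalities defining $\theta_0$ are therefore strict at $\theta_0$, and $\theta_0=1$. Now (3.4) shows that $\|g\|_{G^{-1}}\le\xi\sqrt\mu$ at the end of the step.

*Step 3: the proximity function.* Put $\zeta=\sinh(q\tilde v)$, and let $n_*$ be its norm dual to $\|\cdot\|_\circ$. Then $\zeta^T\delta^0=-\alpha n_*$. Since $q\|v(\theta)-\tilde v\|_\infty\le3qC\alpha=3\eta/C$,

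$$|\sinh(qv_i(\theta))-\zeta_i|=O(\eta/C)(|\zeta_i|+1).$$

The mixed norm depends only on the absolute values of the entries, so $\sum_i|\zeta_i||\dot v_i|\le2\alpha n_*$. Together with (3.5), this gives

$$\dot\Psi/q\le-\frac{\eta\alpha}3n_*+O\Big(\frac\eta C\Big)(\alpha n_*+NC\alpha)\le-\frac{\eta\alpha}4\big(n_*-O(N)\big).$$

Suppose that $\Psi(\theta)\ge\tau$. Then $\|\zeta\|_1\ge\tau/2-2N$, and

$$n_*\ge\|\zeta\|_1/\|\mathbf 1\|_\circ=\Omega\big(\eta\tau/(C\sqrt\nu)\big).$$

This exceeds the term $O(N)$, so $\dot\Psi(\theta)<0$. Hence $\Psi$ never rises above $\tau$. □

### 3.3. The duality gap and the change of the scaling

**Lemma 3.4.**

(i) In a centered state, the vectors $z_j'=z_j-D_jA_jG^{-1}g$ are feasible for (D), and $f(y)+\sum_jb_j^Tz_j'\le9\nu\mu$.

(ii) If two centered states have parameters $\mu,\bar\mu$ within a factor $4$ of each other, then their scalings satisfy $\eta\|\ln c-\ln\bar c\|_\infty\le\frac12$.

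*Proof.* (i) Clearly $\sum_jA_j^Tz_j'=0$. By Lemma 3.1(ii), $|z_j'-z_j|_j^2=O(\Gamma\xi^2)\le\frac14$. The unit Dikin ellipsoid of $F$ lies in the unit ball [10], so $\|z_j+2(z_j'-z_j)\|\le1$. Hence

$$1-\|z_j'\|\ge\tfrac12(1-\|z_j\|)\ge\tfrac12s_j .$$

By (2.1), $t_j-r_j^Tz_j'\le2u_j+u_j|z_j'-z_j|_j\le3u_j$. Now sum over $j$, and use $\|r_j\|\le t_j$ and (3.1).

(ii) Mark the quantities of the second state with bars. The sum $\sum_jr_j^Tz_j'$ is unchanged when $r$ is replaced by $\bar r$, and the same holds with $\bar z'$ in place of $z'$. So

$$\sum_j(\bar t_j-\bar r_j^Tz_j')+\sum_j(t_j-r_j^T\bar z_j')=\sum_j(t_j-r_j^Tz_j')+\sum_j(\bar t_j-\bar r_j^T\bar z_j')\le9\nu(\mu+\bar\mu).$$

All terms on the left are nonnegative, and

$$\bar t_j-\bar r_j^Tz_j'\ge\bar t_js_j/2=u_j\bar t_j/(2t_j).$$

By (3.1), $\bar t_j/t_j=O(N\nu)$, and by symmetry $t_j/\bar t_j=O(N\nu)$. Also $w_i/\mu$ lies between $\Omega(1/(\Gamma N))$ and $O(\nu)$ in both states. Therefore $\|\ln c-\ln\bar c\|_\infty=O(\Lambda+\ln C)$, which is at most $1/(2\eta)$ for large $C$. □

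### 3.4. The starting point

We adapt the fixed-point iteration of Cohen and Peng [7].

**Lemma 3.5.** A centered state with $y=y^0$, $\mu=\tau f(y^0)$ and $a=\eta\ln c$ can be computed with $O(\ln(C\Lambda))$ inversions of $k\times k$ matrices.

*Proof.* For $\omega\in\mathbb R^N_{++}$ define

$$\Phi_j(\omega)=\Big(\frac{\Gamma\kappa}{1+\chi}\operatorname{tr}\Big(Q_j\big(\textstyle\sum_lQ_l/\omega_l\big)^{-1}\Big)+\dfrac{\omega_j}N\Big)^{1/2}.$$

This map is monotone and homogeneous of degree $\frac12$. So it contracts the distance $\|\ln\omega-\ln\omega'\|_\infty$ by a factor $\frac12$. It also preserves the inequalities $\omega_j\ge1/N$, and $1/N\le\Phi_j(\mathbf 1)^2\le\nu$. Starting from $\mathbf 1$, after $O(\ln(C\Lambda))$ iterations we have $\|\ln\Phi(\omega)-\ln\omega\|_\infty\le1/(4q)$.

Set $w_{j1}=\mu\omega_j$ and $w_{j2}=\chi\mu\omega_j$. The choice $a=\eta\ln c$ gives $\hat c=c$.

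Suppose first that all $r_j$ are zero. Then $\beta=0$ and $t_j=2u_j=\Gamma\chi\mu\omega_j$. So $c_{j2}=\chi c_{j1}$, and both are proportional to $1/\omega_j$. It follows that

$$\sigma_{j1}=\Phi_j(\omega)^2/\omega_j,\qquad\sigma_{j2}=\chi\sigma_{j1},$$

and hence $\|v\|_\infty\le1/(2q)$.

For the actual residuals, $\|z_j\|\le f(y^0)/(2u_j)\le N/\tau$. So $t_j$, $c_i$ and $\ell_i$ differ from the values above by a factor $1+O(N^2/\tau^2)$. By Lemma 2.2, $\beta_i\le\kappa kN^2/\tau^2$, while $\pi_i\ge1/(\Gamma N)$. By (2.2), $\|g\|^2_{G^{-1}}=O(\mu\nu N^2/\tau^2)$. Given the size of $\tau$, we obtain $\|v\|_\infty\le1/q$, $\ \Psi\le4N\le\tau$ and $\|g\|_{G^{-1}}\le\xi\sqrt\mu$. □

### 3.5. Iteration bound

We now fix $C$ and absorb it into the $O$-notation.

**Theorem 3.6.** Let (P) be given with a $(\kappa,k)$-model, and let $0<\epsilon<1$. The algorithm stops after

$$O\Big(\sqrt{\kappa k}\;\ln^6(4N\kappa k)\;\ln\frac{4N\kappa k}\epsilon\Big)$$

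inner iterations. It yields $y$ and a feasible solution $z'$ of (D) whose duality gap is at most $\epsilon f^*$. In particular $f(y)\le(1+\epsilon)f^*$. With $\tilde v=v$ the algorithm is deterministic, and the only matrices inverted in an iteration are $G$, $H$, $M$ and $\hat Q$. For problem (1.1) the bound holds with $\kappa=1$, for every $d$.

*Proof.* We show by induction that all iterates are centered. The first one is, by Lemma 3.5.

Let $c'$ and $c''$ be the scalings at the start of the previous and the current outer iteration. In the first outer iteration take $c'=c''$. During the current outer iteration, $a$ moves along the segment from $\eta\ln c'$ to $\eta\ln c''$. The values of $\mu$ at these two states and at the present one are within a factor $4$. So Lemma 3.4(ii) gives $\|\Delta a\|_\infty\le1/T$ and $\|a-\eta\ln c\|_\infty\le\frac12$. By Theorem 3.3, the next iterate is centered.

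At termination, Lemma 3.4(i) bounds the gap by $\epsilon f(y^0)/\sqrt N\le\epsilon f^*$. The number of outer iterations is

$$\lceil\log_2(9\nu\tau\sqrt N/\epsilon)\rceil=O(\Lambda+\ln(1/\epsilon)),$$

and each has $T=O(\sqrt{\kappa k}\,\Lambda^6)$ inner iterations. □

By Lemma 1.2, every sum-of-norms problem has a model with $\kappa k=\min\{N,m\}$. So the theorem also recovers the $\sqrt N$ bound for this class, up to logarithms. On the dual side it allows an arbitrary right-hand side.

**Corollary 3.7.** Let a $(\kappa,k)$-model of $A_1,\dots,A_N$ be given. Suppose that the problem

$$\min\Big\{\sum_jb_j^Tz_j:\ \sum_jA_j^Tz_j=p,\ \ \|z_j\|\le1\Big\}$$

is feasible, with value $\mathrm{OPT}$. Let $B>0$ satisfy $B\ge\sum_j\|b_j\|$. Within the iteration bound of Theorem 3.6, one finds $z_0\in[1-\epsilon,1]$ and vectors $z_j$ with

$$\|z_j\|\le1,\qquad\sum_jA_j^Tz_j=z_0\,p,\qquad\sum_jb_j^Tz_j\le\mathrm{OPT}+\epsilon B .$$

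*Proof.* Put $R=3B/\epsilon$ and add the term $|R-p^Ty|$ to $f$. By Lemma 1.2(iii), the new problem has a $(\kappa,k+1)$-model. Its value satisfies $R-\mathrm{OPT}\le f^*\le f(0)\le4B/\epsilon$.

Apply Theorem 3.6 with accuracy $\epsilon^2/4$, and let $z_0$ be the dual variable of the new term. The dual solution satisfies $\sum_jA_j^Tz_j=z_0p$ and

$$\sum_jb_j^Tz_j+R(1-z_0)\le\mathrm{OPT}+\epsilon B .$$

This gives the bound on the objective, and also $R(1-z_0)\le3B$. □

For example, minimum-cost flow with Euclidean joint edge capacities on a graph with $k$ vertices takes $\tilde O(\sqrt k\log\frac1\epsilon)$ iterations in this approximate sense, whatever the number of commodities.

Finally, the large matrices need not be formed. We show this for the multifacility location problem. There $k$ facilities are placed in $\mathbb R^d$, and each of the $N$ terms is a weighted distance from a facility to a fixed point or to another facility.

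**Corollary 3.8.** Suppose that every facility is linked to a fixed point by a chain of terms with positive weights. With probability at least $2/3$, a $(1+\epsilon)$-approximate solution is found in

$$k^{3/2}(N+k^2)\,d\,\ln^2(2/\epsilon)$$

arithmetic operations, up to a factor polylogarithmic in $N$, $d$ and $\ln(2/\epsilon)$.

*Proof.* Here $k\le N$, and each $C_j$ is a row with at most two nonzero entries. The matrix $\hat Q^{-1}$ and all $\ell_i$ cost $O(N+k^3)$ operations. A product with $G$, $H$, $P$ or $W$ costs $O(Nd)$. A solve with $M=\hat Q\otimes I_d$ costs $O(k^2d)$.

We estimate $\beta$ by random projection, as in [14]. By (2.5), $Z=UU^T$ with

$$U=[\,M^{-1}P,\ \ M^{-1}PP^TH^{-1}W^T\,].$$

Thus $\beta_i=\operatorname{tr}(U^TH_iU)$. We use the following result of [12]. For $X\succeq0$, the mean of $x^TXx$ over $6\varepsilon^{-2}\ln(2/p_0)$ independent random sign vectors is within a factor $1\pm\varepsilon$ of $\operatorname{tr}X$, with probability at least $1-p_0$. Take $\varepsilon=\alpha/4$ and apply a union bound over all $i$ and all iterations. Then polylogarithmically many fresh vectors per iteration suffice.

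Each vector needs one solve with $H$. The matrix $M^{-1}PP^T=I-M^{-1}H$ does not increase $H$-norms. So an error of $H$-norm $\alpha/12$ in that solve changes $W_iUx$ by at most $\sqrt{\sigma_i}\,\alpha/12$. The total error in $\sigma_i$ is then at most $\alpha\sigma_i/2$, which gives $\|\tilde v-v\|_\infty\le\alpha$.

We solve with $H$ by conjugate gradients, preconditioned by $M$. The eigenvalues of $M^{-1}H$ lie in $[\min_js_j,1]$, and by Lemma 2.2 at most $2k$ of them are below $\frac12$. Moreover $1/s_j\le2+Nf(y)/\mu$, which is polynomial in $N/\epsilon$ by Lemma 3.4(i) and the stopping rule. Consider the residual polynomial

$$(1-x)^n\prod_l(1-x/x_l),$$

where $x_l$ runs over the eigenvalues below $\frac12$. It shows that $O(k\ln(2N/\epsilon)+\ln d)$ steps reach the required accuracy.

The same argument applies to $G$ with the preconditioner $\sum_jA_j^TA_j/t_j$. Multiplying these costs by the bound of Theorem 3.6 completes the proof. □
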